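\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{propos}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{clr}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\par\nopagebreak\noindent}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}\quad}

\begin{document}

\title{On the characterisation of the value function of the stochastic shallow lake: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
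We give a short, self-contained proof of the theorem of \citet{KL23} that the value function of the stochastic \emph{shallow lake} problem is the unique constrained viscosity solution of its Hamilton--Jacobi--Bellman equation, within a class defined by growth and slope conditions. The proof covers their whole range of noise intensities, $0<\sigma^2<\rho+2b$, and every bounded, nondecreasing, locally Lipschitz recycling rate that vanishes at zero. We construct one classical solution by shooting. It\^o's formula identifies it with the value function, and its use as a test function gives the comparison principle. Neither the dynamic programming principle nor doubling of variables is needed. Under their tail condition on the recycling rate, we also recover their expansion of the value function at infinity.
\end{abstract}

\section{Introduction}

The shallow lake model describes a community that profits from discharging phosphorus into a lake and suffers from the resulting pollution (see \citealp{CLB,MXZ}). In its stochastic form, the phosphorus content $x(t)$ evolves according to
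\begin{equation}\label{sde}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW_t,\qquad x(0)=x\ge 0 .
\end{equation}
Here $u(t)>0$ is the load chosen by the community, $b>0$ is the coefficient of natural loss, and $\sigma$ is the noise intensity. The recycling rate $r$ accounts for phosphorus released by the sediment, the standard example being $r(x)=x^2/(1+x^2)$. For a discount rate $\rho>0$ and a cost of pollution $c>0$, the benefit of a loading strategy is
\begin{equation}\label{J}
J(x;u)=\EE\left[\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt\right],
\end{equation}
and the value function is its supremum over the set $\mathfrak U$ of admissible controls,
\begin{equation}\label{V}
V(x)=\sup_{u\in\mathfrak U}J(x;u).
\end{equation}
The associated Hamilton--Jacobi--Bellman (HJB) equation is
\begin{equation}\label{HJB}
F[V]:=\rho V-\big(r(x)-bx\big)V'+\ln(-V')+cx^2+1-\tfrac12\sigma^2x^2V''=0 .
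\end{equation}
This equation is singular where $V'$ vanishes and degenerate at $x=0$, and the relevant solution is unbounded. Its connection with \eqref{V} therefore needs an argument of its own.

For the deterministic lake, that connection was studied by \citet{KZ}. In the presence of noise, \citet{KLS} showed, for the standard recycling rate and $c=1$, that $V$ is the only constrained viscosity solution of \eqref{HJB} in a suitable class, and found its expansion at infinity. \citet{KL23} extended these results to general $r$ and $c$. Their characterisation is the theorem we reprove. Building on it, and with some more regularity of $r$, \citet{KL24} obtained smoothness up to the boundary and an optimal control. They also enlarged the growth class in the comparison principle and treated $\sigma=0$.

The existing proof starts from $V$. Estimates on exponential functionals of Brownian motion bound its growth, and dynamic programming at hitting times bounds its difference quotients from both sides. The general dynamic programming principle then gives the viscosity property. For comparison, the equation is linearised by doubling the variables and applying the theorem of sums of \citet{CIL}, and a barrier is built from a confluent hypergeometric function. The expansion at infinity is derived by rescaling and half-relaxed limits.

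The present work starts from the equation. The main observation is that, for a small explicit $\kappa>0$ and $\psi(x)=-\frac\kappa2(1+x)^2$, the function $F[\psi]$ is nondecreasing. As a consequence, a solution that has the slope of $\psi$ at both ends of an interval has slope at most $\psi'$ throughout that interval. This keeps the logarithm away from its singularity, and elementary shooting then produces a classical solution $w$ on $(0,\infty)$. A verification argument shows that $w=V$. Since $w$ is smooth, a subsolution and a supersolution can each be compared with it directly from the definition. The only outside tools are the existence, uniqueness and continuous dependence theorem for ordinary differential equations, It\^o's formula and Doob's $L^2$ inequality. The method requires $\sigma\ne0$, as do the theorems of \citet{KL23}.

The general techniques are not new. Verification is classical \citep{FS}, and \citet{KL24} apply it to this problem once the regularity of $V$ is known. Truncation and lower and upper solutions are standard for boundary value problems \citep{DH}. \citet{SS} solve one-dimensional HJB equations as boundary value problems before verifying, for compact control sets and nondegenerate noise, and \citet{BS} avoid the dynamic programming principle in another way. Barriers that blow up at an unattainable boundary are used by \citet{BCR} and, on the half-line, by \citet{Zhu}. The representation \eqref{ode} of the paths and the form of the expansion at infinity come from \citet{KLS} and \citet{KL23}. Our contribution is the slope estimate and the short route that it opens. No result of these papers is used in the proofs.

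\section{Analytical Results}

We first fix the setting. The results are then stated in subsection \ref{statements} and proved in subsection \ref{proofs}. The following hypotheses are in force throughout.

\begin{asm}\label{asm}
The constants $b,c,\rho$ are positive and $0<\sigma^2<\rho+2b$. Moreover,
\begin{enumerate}
\item $r$ is locally Lipschitz and nondecreasing on $[0,\infty)$, with $r(0)=0$;
\item $a:=\lim_{x\to\infty}r(x)$ is finite.
\end{enumerate}
\end{asm}

\noindent
\citet{KL23} also assume that $r(x)<(b+\rho)x$ near zero and that $x(a-r(x))$ has a finite limit at infinity. We do not need the first condition, and we need the second only in Theorem \ref{asymptotic}.

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ that satisfies the usual conditions. The set $\mathfrak U$ consists of the measurable, adapted, a.s.\ locally integrable processes $u$ with values in $(0,\infty)$ for which $\EE\int_0^\infty e^{-\rho t}\ln u(t)\,dt<\infty$, meaning that the positive part of the integrand is integrable. Put $Z_t=\exp\big(\sigma W_t-(b+\sigma^2/2)t\big)$. By It\^o's product rule, \eqref{sde} is equivalent to
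\begin{equation}\label{ode}
x(t)=Z_t\,y(t),\qquad \dot y(t)=Z_t^{-1}\big(u(t)+r(Z_t\,y(t))\big),\qquad y(0)=x .
\end{equation}
Path by path, this is an ordinary differential equation with a bounded, locally Lipschitz nonlinearity. Hence \eqref{sde} has a unique strong solution for every $u\in\mathfrak U$ and $x\ge0$, and solutions with the same control do not cross. Also, $y$ is strictly increasing, so $x(t)>0$ for all $t>0$.

The logarithm in \eqref{HJB} comes from $\sup_{u>0}(up+\ln u)$, which equals $-1-\ln(-p)$ for $p<0$ and $+\infty$ for $p\ge0$. Accordingly, we set $F[\phi](x)=-\infty$ when $\phi'(x)\ge0$ (see also Remark \ref{convention}). A $C^2$ function $\phi$ \emph{touches} $v\in C([0,\infty))$ from above (below) at $x$ if $v-\phi$ has a local maximum (minimum) equal to zero at $x$, relative to $[0,\infty)$. The function $v$ is a viscosity \emph{subsolution} in a set $I$ if $F[\phi](x)\le0$ whenever $\phi$ touches it from above at $x\in I$. It is a \emph{supersolution} in $I$ if $F[\phi](x)\ge0$ whenever $\phi$ touches it from below at $x\in I$. A \emph{constrained viscosity solution} is a subsolution in $[0,\infty)$ that is also a supersolution in $(0,\infty)$. Finally, $Dv\le-\delta$ \emph{in the viscosity sense} means that $\phi'(x)\le-\delta$ whenever $\phi$ touches $v$ from above at $x>0$.

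\subsection{Statements}\label{statements}

Define
\begin{equation}\label{constants}
\lambda(m)=\rho+bm-\tfrac12\sigma^2m(m-1),\qquad
A=\frac{c}{\rho+2b-\sigma^2},\qquad
\kappa=\frac{\min\{1,c\}}{\rho+2b}.
\end{equation}
The concave quadratic $\lambda$ is positive at $0$ and at $2$, so its roots satisfy $m_-<0$ and $m_+>2$. Note that $\kappa\le A=c/\lambda(2)$.

Proposition \ref{existence} concerns the differential equation alone. Proposition \ref{verification} links it to the control problem, and is the only probabilistic step.

\begin{propos}\label{existence}\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item There are a function $w\in C([0,\infty))\cap C^2((0,\infty))$ and a constant $B>0$ such that, for all $x>0$, we have $F[w](x)=0$ and
\begin{equation}\label{bounds}
-B-2Ax^2\le w(x)\le B,\qquad w'(x)\le-\kappa(1+x).
\end{equation}
\item This function belongs to $C^1([0,\infty))$ and satisfies
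\begin{equation}\label{bc}
\rho w(0)+\ln\big(-w'(0)\big)+1=0 .
\end{equation}
\end{enumerate}
\end{propos}

\begin{propos}\label{verification}
The value function $V$ coincides with $w$ on $[0,\infty)$.
\end{propos}

\noindent
The next two theorems make up the characterisation. They contain Theorems 2.1 and 2.2 of \citet{KL23}, respectively.

\begin{thm}\label{constrained}
Under Assumption \ref{asm}, $V$ is a continuous constrained viscosity solution of \eqref{HJB} in $[0,\infty)$. Moreover, it belongs to $C^1([0,\infty))\cap C^2((0,\infty))$ and satisfies \eqref{bounds} and \eqref{bc}.
\end{thm}

\begin{thm}\label{comparison}
Under Assumption \ref{asm}, let $v_1,v_2\in C([0,\infty))$ be, respectively, a subsolution and a supersolution of \eqref{HJB} in $(0,\infty)$. Suppose that $v_1$ is bounded from above and that, for some $c_1,c_2>0$ and $q\in[2,m_+)$,
\[
v_2\ge-c_1(1+x^q),\qquad Dv_1\le-1/c_2\ \text{ in the viscosity sense.}
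\]
Then $v_1\le v_2$ in $[0,\infty)$.
\end{thm}

\noindent
The original statement has $q=2$, and further assumes that both functions are strictly decreasing and that $v_1$ is a subsolution at zero. The range $q<m_+$ is that of \citet{KL24}. By \eqref{bounds}, $V$ can play either role in Theorem \ref{comparison}, which gives uniqueness.

\begin{clr}
Under Assumption \ref{asm}, $V$ is the only constrained viscosity solution $v\in C([0,\infty))$ of \eqref{HJB} that is bounded from above and satisfies, for some $c_1,c_2>0$, both $v\ge-c_1(1+x^2)$ and $Dv\le-1/c_2$ in the viscosity sense.
\end{clr}

\noindent
The proof of Theorem \ref{comparison} uses an explicit barrier for the linear operators
\[
\LL_\beta z=\rho z-\big(\beta+r(x)-bx\big)z'-\tfrac12\sigma^2x^2z'',\qquad\beta\ge0 .
\]

\begin{lemma}\label{barrier}
Let $N>0$, $\gamma\in(m_-,0)$ and $m\in(2,m_+)$. There is $D>0$ such that, with $g(x)=x^\gamma+x^m+D$, we have $\LL_\beta x^\gamma\ge0$ and $\LL_\beta g\ge0$ in $(0,\infty)$ for every $\beta\in[0,N]$.
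\end{lemma}

\noindent
The same barrier gives the remaining theorem of \citet{KL23}, their Theorem 2.3.

\begin{thm}\label{asymptotic}
Suppose, in addition to Assumption \ref{asm}, that $x(a-r(x))\to C\in\RR$ as $x\to\infty$, and put $\ell=a/(b+\rho)$. Then, as $x\to\infty$,
\begin{equation}\label{expansion}
V(x)=-A(x+\ell)^2-\frac1\rho\ln\big(2A(x+\ell)\big)+K+o(1),
\end{equation}
where
\begin{equation}\label{K}
\rho K=\frac{2b+\sigma^2}{2\rho}-A\ell^2(\rho+2b)-1+2AC .
\end{equation}
\end{thm}

\subsection{Proofs}\label{proofs}

\pf{Proposition \ref{existence}(i)}
Let $\psi(x)=-\frac\kappa2(1+x)^2$ and $k=F[\psi]$. Substitution gives
\[
k(x)=k(0)+\Big(c-\frac\kappa2\lambda(2)\Big)x^2+\ln(1+x)-\kappa(\rho+b)x+\kappa(1+x)r(x).
\]
The last term is nondecreasing. Since $\kappa\lambda(2)\le c$ and $\kappa(\rho+b)\le\min\{1,c\}$, the sum of the other terms has derivative at least $cx+\frac1{1+x}-\min\{1,c\}$. This is nonnegative, because $x+\frac1{1+x}\ge1$. Thus $k$ is nondecreasing.

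Consider the truncated equation
\begin{equation}\label{trunc}
\tfrac12\sigma^2x^2w''=\rho w-\big(r(x)-bx\big)w'+\ln\max\{-w',\kappa\}+cx^2+1 .
\end{equation}
Its right-hand side is continuous, and is globally Lipschitz in $(w,w')$, locally uniformly in $x$. Every initial value problem posed at a point of $(0,\infty)$ therefore has a unique solution on all of $(0,\infty)$. This solution depends continuously, in $C^1_{\rm loc}$, on the initial point and data. If $w$ solves \eqref{trunc} and $\phi$ is $C^2$, then
\begin{equation}\label{key}
\tfrac12\sigma^2x^2(w-\phi)''=\rho(w-\phi)+F[\phi]\qquad\text{wherever } w'=\phi'\le-\kappa .
\end{equation}

\step{Step 1: shooting.}
We claim that, for each $n\ge2$, some solution $w_n$ of \eqref{trunc} satisfies $w_n'=\psi'$ at both ends of $I_n=[1/n,n]$. Let $f_s$ be the solution with $f_s(1/n)=s$ and $f_s'(1/n)=\psi'(1/n)$. For $s>t$, the difference $h=f_s-f_t$ satisfies $h''+\mu h'=2\rho h/(\sigma^2x^2)$ on $I_n$, where $\mu$ is measurable and bounded independently of $s$ and $t$. With $G(x)=\exp\int_{1/n}^x\mu$, this gives
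\[
G(x)h'(x)=\int_{1/n}^x\frac{2\rho}{\sigma^2\xi^2}\,G(\xi)h(\xi)\,d\xi .
\]
So $h$ increases as long as it is positive, and hence $h\ge s-t$ on $I_n$. The same formula now gives $h'(n)\ge\eta_n(s-t)$, with $\eta_n>0$ independent of $s$ and $t$. The continuous map $s\mapsto f_s'(n)$ is therefore onto $\RR$, and it takes the value $\psi'(n)$.

\step{Step 2: the slope estimate.}
Put $z=w_n-\psi$, so that $z'$ vanishes at both ends of $I_n$. Suppose that $z'>0$ somewhere in $I_n$, and let $(x_1,x_2)$ be a component of $\{x\in I_n:z'(x)>0\}$. Then $z'(x_1)=z'(x_2)=0$ and $z''(x_1)\ge0\ge z''(x_2)$. By \eqref{key},
\[
\rho z(x_1)+k(x_1)\ \ge\ 0\ \ge\ \rho z(x_2)+k(x_2).
\]
This is impossible, since $z(x_1)<z(x_2)$ and $k(x_1)\le k(x_2)$. Thus $w_n'\le\psi'=-\kappa(1+x)$ on $I_n$.

\step{Step 3: bounds on the values.}
By Step 2, $z''(1/n)\le0$, so \eqref{key} gives $\rho z(1/n)\le-k(1/n)\le-k(0)$. Hence $w_n\le z\le z(1/n)\le-k(0)/\rho$ on $I_n$.

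For the lower bound let $\chi(x)=-2Ax^2$. The function
\[
F[\chi](x)=-cx^2+4Ax\,r(x)+\ln(4Ax)+1
\]
is bounded from above on $(0,\infty)$. At the ends of $I_n$ we have $(w_n-\chi)'=4Ax-\kappa(1+x)$, which for large $n$ is negative at $1/n$ and positive at $n$. The minimum of $w_n-\chi$ over $I_n$ is then attained at an interior point. There $\chi'=w_n'\le-\kappa$, and \eqref{key} gives $\rho(w_n-\chi)\ge-\sup F[\chi]$. So, for all large $n$, $w_n$ satisfies \eqref{bounds} on $I_n$ with $B$ independent of $n$.

\step{Step 4: the limit.}
Choose $\xi_n\in(1,2)$ with $w_n'(\xi_n)=w_n(2)-w_n(1)$. By Step 3, the triples $(\xi_n,w_n(\xi_n),w_n'(\xi_n))$ are bounded. Along a subsequence on which they converge, $w_n$ converges in $C^1_{\rm loc}((0,\infty))$ to a solution $w$ of \eqref{trunc} that satisfies \eqref{bounds}. As $w'\le-\kappa$, the truncation is inactive and $F[w]=0$. Being decreasing and bounded from above, $w$ extends continuously to zero.\qed

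\pf{Proposition \ref{existence}(ii)}
Put $p=-w'\ge\kappa$ and $p_0=e^{-1-\rho w(0)}$. We must show that $p(0+)=p_0$. The equation $F[w]=0$ reads
\begin{equation}\label{peq}
-\tfrac12\sigma^2x^2p'=\ln(p/p_0)+\big(r(x)-bx\big)p+o(1),\qquad x\to0,
\end{equation}
where the last term is $\rho(w(x)-w(0))+cx^2$. Fix a positive level $d\ne p_0$. At all sufficiently small $x$ with $p(x)=d$, the derivative $p'(x)$ is nonzero and has the sign of $p_0-d$. So $p$ takes the value $d$ at most once near zero. As $d$ is arbitrary, $p(0+)$ exists in $[\kappa,\infty]$.

Suppose that $p(0+)\ne p_0$, and rewrite \eqref{peq} as
\[
-\frac{\sigma^2}{2}(xp)'=\frac{\ln(p/p_0)+o(1)}{x}+\Big(\frac{r(x)}{x}-b-\frac{\sigma^2}{2}\Big)p .
\]
Near zero, the first term on the right has constant sign and is not integrable. The second is integrable, since $r(x)/x$ is bounded and $\int_0^1p=w(0)-w(1)$. Hence $|xp(x)|\to\infty$ as $x\to0$, contradicting the integrability of $p$.\qed

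\pf{Proposition \ref{verification}}
Let $u\in\mathfrak U$ be such that $\ln u$ is a.s.\ locally integrable, let $x(\cdot)$ solve \eqref{sde}, and define
\[
Y_t=e^{-\rho t}w(x(t))+\int_0^te^{-\rho s}\big(\ln u(s)-cx^2(s)\big)\,ds,\qquad \theta_t=-u(t)\,w'(x(t))>0 .
\]
While $x(t)>0$, and in particular for $t>0$, It\^o's formula and $F[w]=0$ give
\begin{equation}\label{ito}
dY_t=e^{-\rho t}\big(\ln\theta_t-\theta_t+1\big)\,dt+e^{-\rho t}\sigma x(t)w'(x(t))\,dW_t .
\end{equation}
The drift is nonpositive, and it vanishes when $\theta_t=1$.

\step{Proof of the upper bound:}
Let $x\ge0$ and $u\in\mathfrak U$, with $J(x;u)>-\infty$. Then $e^{-\rho t}\big(|\ln u(t)|+x^2(t)\big)$ is integrable on $\Omega\times[0,\infty)$, so there are times $T_j\to\infty$ with $\EE[x^2(T_j)]<\infty$ and $e^{-\rho T_j}\EE[x^2(T_j)]\to0$. Let $T$ be one of them. Since $y$ in \eqref{ode} is increasing, for $t\le T$ we have
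\[
\EE[x(T)\mid\mathcal F_t]\ \ge\ y(t)\,\EE[Z_T\mid\mathcal F_t]\ =\ e^{-b(T-t)}x(t).
\]
By Doob's inequality, $\EE[\sup_{t\le T}x^2(t)]\le4e^{2bT}\EE[x^2(T)]<\infty$. In view of \eqref{bounds}, $\sup_{t\le T}|Y_t|$ is integrable. Localisation in \eqref{ito} and dominated convergence therefore give $\EE[Y_T]\le\EE[Y_s]$ for $0<s<T$, and letting $s\to0$ gives $\EE[Y_T]\le w(x)$. Finally, \eqref{bounds} and the choice of $T_j$ imply $\EE[Y_{T_j}]\to J(x;u)$. Hence $V(x)\le w(x)$.

\step{Proof of the lower bound:}
Let $x>0$. The function $-1/w'$ is positive, at most $1/\kappa$, and locally Lipschitz in $(0,\infty)$. So \eqref{ode}, with $-1/w'(Z_ty(t))$ in place of $u(t)$, has a unique global solution, which is adapted and increasing. Put $x_*(t)=Z_ty(t)$ and $u_*(t)=-1/w'(x_*(t))$. The control $u_*$ is continuous, positive and bounded, hence admissible, and its state process is $x_*$.

For this control $\theta\equiv1$, so $Y$ is a local martingale. It is bounded from above by $B+|\ln\kappa|/\rho$, and Fatou's lemma gives, for every $T>0$,
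\[
w(x)\le\EE[Y_T]\le Be^{-\rho T}+\EE\int_0^Te^{-\rho t}\big(\ln u_*(t)-cx_*^2(t)\big)\,dt .
\]
Since $\ln u_*-cx_*^2$ is bounded from above, the right-hand side tends to $J(x;u_*)$ as $T\to\infty$, by monotone convergence. Thus $V(x)\ge w(x)$ for $x>0$.

Paths with the same control do not cross, so $J(0;u)\ge J(x;u)$ for every $u\in\mathfrak U$. Hence $V(0)\ge V(x)\ge w(x)$, and letting $x\to0$ gives $V(0)\ge w(0)$.\qed

\pf{Theorem \ref{constrained}}
By Propositions \ref{existence} and \ref{verification}, only the viscosity inequalities remain. If $\phi$ touches $V$ from above at $x>0$, then $\phi'(x)=V'(x)$ and $\phi''(x)\ge V''(x)$, so $F[\phi](x)\le F[V](x)=0$. For contact from below, the inequalities are reversed. If $\phi$ touches $V$ from above at zero, then $\phi'(0)\ge V'(0)$, and \eqref{bc} gives $F[\phi](0)\le\rho V(0)+\ln(-V'(0))+1=0$.\qed

\pf{Lemma \ref{barrier}}
For every real $j$,
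\[
\LL_\beta x^j=\lambda(j)x^j-j\big(\beta+r(x)\big)x^{j-1}.
\]
For $j=\gamma$ this is nonnegative, since $\lambda(\gamma)>0>\gamma$. For $j=m$ it is at least $\lambda(m)x^m-m(N+a)x^{m-1}$. Since $\lambda(m)>0$, this exceeds $-\rho D$ on $(0,\infty)$ for large $D$. As $\LL_\beta D=\rho D$, the claim follows.\qed

\pf{Theorem \ref{comparison}}
If two $C^2$ functions $\phi_1,\phi_2$ have negative derivatives at a point, then at that point
\begin{equation}\label{concave}
\LL_\beta(\phi_1-\phi_2)\le F[\phi_1]-F[\phi_2],\qquad\text{where }\beta=-1/\phi_1' .
\end{equation}
Indeed, the right side minus the left side is $\theta-1-\ln\theta\ge0$, with $\theta=\phi_2'/\phi_1'$.

Take $g$ from Lemma \ref{barrier}, with $N=\max\{c_2,1/\kappa\}$ and $m\in(q,m_+)$, and let $\eps>0$. By \eqref{bounds} and the hypotheses, both $v_1-w-\eps g$ and $w-v_2-\eps g$ tend to $-\infty$ at zero and at infinity. They attain their maxima $M_1$ and $M_2$ at points $x_1,x_2\in(0,\infty)$.

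The function $\phi=w+\eps g+M_1$ touches $v_1$ from above at $x_1$. So $\beta=-1/\phi'(x_1)$ lies in $(0,c_2]$, and at $x_1$
\[
\rho M_1\le\LL_\beta(\eps g+M_1)\le F[\phi]-F[w]\le0 .
\]
The function $\phi=w-\eps g-M_2$ touches $v_2$ from below at $x_2$. So $F[\phi](x_2)\ge0$, and in particular $\phi'(x_2)<0$. With $\beta=-1/w'(x_2)\in(0,1/\kappa]$, we get at $x_2$
\[
\rho M_2\le\LL_\beta(\eps g+M_2)\le F[w]-F[\phi]\le0 .
\]
Hence $v_1-\eps g\le w\le v_2+\eps g$ in $(0,\infty)$. Letting $\eps\to0$ gives $v_1\le w\le v_2$ in $(0,\infty)$, and by continuity also at zero.\qed

\begin{rmk}\label{convention}
One might ask for the supersolution inequality only when the test function has negative slope. For a continuous, strictly decreasing $v$, as in the original statement, this defines the same notion, because no other test function can then touch $v$ from below.

To see this, suppose one does at $x_0>0$. Its slope must be zero, so for some $\Lambda>0$ the function $v(x)+\Lambda(x-x_0)^2$ has a strict minimum at $x_0$ over a compact neighbourhood $I\subset(0,\infty)$. Let $x_y$ minimise $v(x)+\Lambda(x-y)^2$ over $I$. Then $x_y\to x_0$ as $y\to x_0$. For $y$ near $x_0$, a parabola with second derivative $-2\Lambda$ touches $v$ from below at $x_y$, with slope $2\Lambda(y-x_y)$, which is nonpositive and tends to zero. Because of the logarithm, a negative slope close to zero would violate the supersolution inequality. So $x_y=y$ for all $y$ near $x_0$. It follows that $|v(x)-v(y)|\le\Lambda(x-y)^2$ for all $x,y$ near $x_0$. Thus $v$ is constant near $x_0$, a contradiction.
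\end{rmk}

\pf{Theorem \ref{asymptotic}}
Write $y=x+\ell$ and $\Psi(x)=-Ay^2-\rho^{-1}\ln(2Ay)+K$. Using $A\lambda(2)=c$ and $a=(b+\rho)\ell$, we find
\begin{multline*}
F[\Psi](x)=\rho K+1+A\ell^2(\rho+2b)-2Ay\big(a-r(x)\big)\\
+\frac{r(x)-bx}{\rho y}-\frac{\sigma^2x^2}{2\rho y^2}+\ln\Big(1+\frac1{2A\rho y^2}\Big).
\end{multline*}
By \eqref{K}, this tends to zero as $x\to\infty$. Given $\delta>0$, choose $R\ge1$ such that $|F[\Psi]|\le\rho\delta$ on $[R,\infty)$. On that interval both $V'$ and $\Psi'$ are at most $-\kappa$.

Let $z$ be either $V-\Psi$ or $\Psi-V$. By \eqref{concave}, at each $x\ge R$ we have $\LL_\beta z\le\rho\delta$ for some $\beta\in(0,1/\kappa]$. Take $\gamma$ and $g$ from Lemma \ref{barrier} with $N=1/\kappa$, and for $\eps>0$ put
\[
\zeta=z-\delta-|z(R)|(x/R)^\gamma-\eps g .
\]
Then $\LL_\beta\zeta\le0$ at each $x\ge R$, with the same $\beta$. Also $\zeta(R)<0$, and $\zeta\to-\infty$ at infinity because $z=O(x^2)$. At a positive interior maximum we would have $\LL_\beta\zeta\ge\rho\zeta>0$. Hence $\zeta\le0$ on $[R,\infty)$. Letting $\eps\to0$ and then $x\to\infty$ gives $\limsup_{x\to\infty}z(x)\le\delta$. This holds for both choices of $z$ and every $\delta>0$, which proves \eqref{expansion}.\qed

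\end{document}
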